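# Proof of cutoff for the Curveball algorithm on wide, dense binary matrices with equal row sums

Claude

*Autonomous unpublished manuscript*

The Curveball algorithm randomizes a binary matrix while keeping its row and column sums. Carstens [Phys. Rev. E **91**, 042812 (2015)] proved that it converges to the uniform distribution and estimated the number of trades it needs from the perturbation score. In this paper, we determine that number for $n\times m$ matrices with equal row sums, column densities bounded away from 0 and 1, and $n^4\le m\le n^{\log n}$. The worst-case distance to uniformity drops from nearly one to nearly zero after $n\log m+\frac23 n\log n+o(n\log n)$ trades, whether or not no-trade shuffles are excluded. We also prove a lower bound for such margins down to $m=n$, where more than $1.66\,n\log n$ trades are needed for large $n$. The mean perturbation score, in contrast, levels off after $O(n)$ trades.

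## I. INTRODUCTION

Random binary matrices with fixed row and column sums serve as null models in ecology, psychometrics and network science. They are commonly drawn with the Curveball algorithm [1,2], which repeatedly selects two rows and lets them trade the ones they do not share. Carstens [3] proved that this algorithm samples uniformly in the limit. The main remaining question is how many trades are needed [4]. In practice one stops when the perturbation score, the fraction of entries that differ from the initial matrix, levels off [1,3]. Current software defaults to five trades per row [5].

Rigorous work has produced polynomial upper bounds. The switching method mixes rapidly when the row sums are equal [6], and such results transfer to the Curveball algorithm [7]. Recently Fu, Qin and Wang [8] proved that its spectral gap is at least $\binom n2^{-1}$ for all margins of an $n\times m$ matrix, so that $O(n^3m)$ trades suffice. These bounds do not locate the moment at which the matrix becomes random. Apart from permutation matrices, where trades are lazy random transpositions [9], we know of no earlier proof that convergence is abrupt, a property called *cutoff*.

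We prove cutoff at $n\log m+\frac23n\log n$ trades for dense matrices with equal row sums and $n^4\le m\le n^{\log n}$. Our lower bound holds down to $m=n$, but we have not proved the matching upper bound for $m<n^4$. Both results also hold for the good-shuffle algorithm of Ref. [3]. For these wide matrices, this confirms the suggestion made there that the two algorithms need about the same number of steps.

The mixing time turns out to be set by a few exceptional rows. In expectation, a trade replaces two rows by their average. Repeated averaging [10,11] is known in granular physics to produce a cubic tail [12,13]. As a result, the slowest row retains about $n^{1/3}$ times as much of the initial pattern as a typical row. The matrix becomes random when this remnant sinks below the noise.

The closest results concern processes without fixed row sums: binomial splitting [14], the random-pair Monte shuffle [15], and Kac's walk, whose cutoff is also set by extreme lines of descent [16]. Our main new step is a comparison, accurate to a factor $1+o(1)$, between the Curveball algorithm and a chain with independent columns. It imposes the row sums at all times at once, by Fourier inversion in the spirit of Refs. [17,18]. We combine it with the second moment method for mixtures [19].

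Section II states the results and relates trades to averaging. Section III proves the lower bound and Sec. IV the upper bound. Section V treats no-trade shuffles and the perturbation score, and Sec. VI concludes.

## II. THE CURVEBALL ALGORITHM

### A. Description and results

Let $\Omega$ be the set of binary $n\times m$ matrices with given row sums and with column sums $n\gamma_1,\dots,n\gamma_m$. Let $\pi$ be the uniform distribution on $\Omega$. A *trade* selects a uniformly random pair of rows. It then redistributes the ones in the columns where these rows differ, uniformly subject to the row sums.

Write $X_t$ for the matrix after $t$ trades. Let $d(t)$ be the total variation distance between its law and $\pi$, maximized over the initial matrix $A$. The mixing time is $\tau(\epsilon)=\min\{t:d(t)\le\epsilon\}$.

We fix $\delta>0$, let $n\to\infty$, and assume throughout that

$$\text{all row sums are equal},\qquad \delta\le\gamma_k\le1-\delta,\qquad n\le m\le n^{\log n}.\tag{1}$$

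Logarithms are natural.

**Theorem II.1.** Assume (1) and $m\ge n^4$. For every fixed $\epsilon\in(0,1)$,

$$\tau(\epsilon)=n\log m+\tfrac23\,n\log n+o(n\log n).$$

**Theorem II.2.** Assume (1). Put $\alpha_p=1-2^{1-p}$ and

$$t_*=\frac n2\min_{3\le p\le4}F(p),\qquad F(p)=\frac{\log n+\frac p2\log m}{\alpha_p}.$$

Then $d(t_*-\epsilon n\log n)\to1$ for every fixed small $\epsilon>0$.

For $m=n$ we have $t_*=1.661\ldots n\log n$. For $m\ge n^{1.51}$ the minimum is at $p=3$, because $\alpha_p$ is concave and $F'(3)\ge0$. In that case $t_*=n\log m+\frac23n\log n$.

We write $c,C$ for positive constants and $\ell$ for a factor bounded by a fixed power of $\log n$. These may change from line to line. "With high probability" (whp) means with probability $1-o(1)$, uniformly in $A$. Times are rounded to integers and, unless stated otherwise, are at most $n\log^3n$. Matrices carry the Frobenius norm and inner product.

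### B. Comparison to repeated averaging

The *schedule* is the sequence of selected pairs $(i_s,j_s)$. Let $b_s\in\mathbb R^n$ have entry $1$ at $i_s$, entry $-1$ at $j_s$, and zeros elsewhere. Put

$$\Pi_s=I-\tfrac12b_sb_s^{T},\qquad W_{s,t}=\Pi_t\cdots\Pi_{s+1},\qquad\rho=1-\frac1{n-1}.$$

For $x\perp\mathbf 1$ we have $E\,\Pi_sx=\rho x$ and $E|\Pi_sx|^2=\rho|x|^2$. In our time range, $\rho^t=(1-o(1))e^{-t/n}$. Telescoping gives

$$\sum_{s\le t}W_{s,t}b_sb_s^TW_{s,t}^T=2\,(I-W_{0,t}W_{0,t}^T).\tag{2}$$

Suppose the selected rows differ in $N_s$ columns. Since the row sums are equal,

$$X_s=\Pi_sX_{s-1}+b_s\xi_s,\tag{3}$$

where the row vector $\xi_s$ equals $\pm\frac12$ in these columns and $0$ elsewhere. Its signs are uniform subject to summing to zero.

The *free chain* is defined by (3) with independent fair signs. Given the schedule, its columns are independent. We write $\tilde A$ for the matrix with entries $A_{ik}-\gamma_k$.

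**Lemma II.3.** Fix the schedule.

(a) For every real matrix $M$ and every $t\geq 0$,
$$E\exp\langle M,X_t-W_{0,t}A\rangle\le e^{\|M\|^2/2}.$$
The same bound holds for $E\exp\langle M,\tilde X\rangle$ when $X$ has law $\pi$.

(b) Whp, all Hamming distances between rows stay within $\ell\sqrt{nm}$ of their expectations in the free chain. The smallest of these expectations is nondecreasing in time.

*Proof.* We may generate $\xi_s$ by pairing the $N_s$ columns at random and giving each pair opposite signs by a fair coin. Hence, given the past,

$$Ee^{\langle a,\xi_s\rangle}\le e^{|a|^2/4}.\tag{4}$$

The exponent in (a) is $\sum_s\langle b_s^TW_{s,t}^TM,\xi_s\rangle$, so (2) and (4) give the bound. For the stationary version, start from $\pi$, average over the schedule, and let $t\to\infty$.

For (b), a step on rows $i,j$ leaves their mutual distance unchanged. It replaces their distances to any third row by the average of the two, plus a term $\langle a,\xi_s\rangle$ with predictable $a\in[-1,1]^m$. Thus the expectations in both chains evolve by the same stochastic matrices. Each deviation is a sum of $t$ terms of this form. By (4), it exceeds $\sqrt{tm}\log n$ with probability at most $2e^{-\log^2n}$. ■

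**Lemma II.4.** Let $x$ be a real matrix with $n$ rows of bounded norm and with zero column sums. Let $M_p(t)$ be the sum of the $p$th powers of the row norms of $W_{0,t}x$. For any given $p\in[3,4]$, whp for all $t$,

$$M_2(t)\le\ell n\,e^{-t/n},\qquad M_p(t)\le\ell n\,e^{-2\alpha_pt/n}.$$

*Proof.* The first bound is the maximal inequality for the martingale $\rho^{-t}M_2(t)$. For vectors $u,v$, Taylor expansion about the longer one gives

$$|u+v|^p\le|u|^p+|v|^p+p\,(|u|^{p-2}+|v|^{p-2})\langle u,v\rangle+C\,(|u|^{p-2}|v|^2+|u|^2|v|^{p-2}).$$

Average this over pairs of distinct rows. The inner product terms have nonpositive mean because the rows sum to zero. By Hölder's inequality,

$$E[M_p(t+1)\mid\text{past}]\le(1-2\alpha_p/n)M_p(t)+C\,(M_2(t)/n)^{p/2}.$$

We have $\alpha_p\le p/4$ for $p\ge3$. So, as long as the first bound holds, $e^{2\alpha_pt/n}M_p(t)$ has drift at most $\ell$ per step. The maximal inequality completes the proof. ■

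## III. PROOF OF THE LOWER BOUND

We choose an initial matrix with a strong pattern and show that some row still displays it shortly before $t_*$.

*Proof of Theorem II.2.* In any matrix of $\Omega$, the average distance between rows is at least $cm$. Hence some matching of the rows has total distance at least $cnm$. In each matched pair, give one row the upper half of the column indices where the two rows differ. Call the result $A$.

Put $u_k=km^{-3/2}$ and $x=\tilde Au/\sqrt m$. A matched pair at distance $N$ has $|x_i-x_j|\ge(N/2m)^2$. Therefore $x\perp\mathbf 1$, $\|x\|_\infty\le1$ and $|x|^2\ge cn$.

By Lemma II.3(a), $\|\tilde Xu\|_\infty\le\log n$ whp under $\pi$. The same bound holds for $\tilde X_tu-\sqrt m\,W_{0,t}x$. It therefore suffices to show that, for some $c=c(\epsilon)>0$, whp

$$\sqrt m\,\|W_{0,t}x\|_\infty\ge n^{c}\qquad\text{at }t=t_*-\epsilon n\log n.\tag{5}$$

*Step 1: Rescaling.* Let $p$ minimize $F$, and put

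$$\kappa=2^{1-p}\log2,\qquad\nu=\alpha_p-\kappa p=\max_q(\alpha_q-\kappa q).$$

Then $0.08<\kappa<0.174$ and $0.23<\nu<1$.

We have $\alpha_pF'(p)=\frac12\log m-\kappa F(p)$, and $F'(4)>0$ because $m\ge n$. So $F'(p)\ge0$, with equality if $p>3$. Equivalently, $\sigma_0=F(p)-\nu^{-1}\log n$ is nonnegative, and it vanishes if $p>3$. In both cases $\alpha_p\sigma_0=p\sigma_0/4$.

Measure time by $\sigma=2t/n-\sigma_0$. For $\sigma\ge0$ define

$$y=e^{\sigma_0/4+\kappa\sigma}\,W_{0,t}x,\qquad Z=ne^{-\nu\sigma}.$$

By Lemma II.4, whp at all these times,

$$\sum_i|y_i|^p\le\ell Z,\qquad\Big(\frac1n\sum_iy_i^2\Big)^{1/2}\le\ell\,e^{-(1/4-\kappa)\sigma}.\tag{6}$$

At the time in (5) we have $\sigma\le5\log n$, $Z=n^{2\nu\epsilon}$ and $\sqrt m\,W_{0,t}x=n^{2\kappa\epsilon}y$. So we need only prove that $\|y\|_\infty\ge n^{-\kappa\epsilon}$ at that time.

At $\sigma=0$ we have $|y|^2\ge cn$ whp. This is immediate if $\sigma_0=0$. Otherwise $p=3$. While the bound of Lemma II.4 holds, each increment of $\rho^{-t}M_2$ has conditional variance at most

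$$C\rho^{-2t}M_3^{4/3}/n\le\ell n^{1/3}.$$

The total is $o(n^2)$, so Chebyshev's inequality applies.

*Step 2: Counting large coordinates.* Fix $\eta>0$, small compared with $\epsilon$. Put

$$\varphi(y)=y^{20}(1+|y|^\eta)^{-18/\eta},\qquad\Phi=\sum_i\varphi(y_i).$$

Then $\varphi\le\min(y^2,y^{20})\le2^{18/\eta}\varphi$. In particular, $\Phi\ge c_\eta n$ at $\sigma=0$. The local exponent $q=d\log\varphi/d\log|y|$ lies in $(2,20)$, and its derivative with respect to $\log|y|$ is at most $5\eta$ in modulus. Below, $C$ does not depend on $\eta$.

Let $\Lambda$ be $\eta^{-2}$ times the second bound in (6). Call row $i$ *large* if $|y_i|\ge\Lambda$. In one step:

- With probability $1-2/n$, a large row is not selected. Its contribution to $\Phi$ is then multiplied by $1+2\kappa q/n+O(n^{-2})$, where $q=q(y_i)$.
- With probability at least $(2/n)(1-\eta)$, it meets a row $j$ with $|y_j|\le\eta\Lambda$. The two resulting rows then contribute at least $2^{1-q}(1-C\eta)\varphi(y_i)$.

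No pair is counted twice, since $j$ is not large. Thus a large row's contribution is multiplied in expectation by at least

$$1-\tfrac2n(\alpha_q-\kappa q+C\eta)\ge1-\tfrac2n(\nu+C\eta).$$

For every row the factor is at least $1-2/n$. The rows that are not large contribute at most $n\Lambda^{20}\le\ell ne^{-3\sigma/2}$ to $\Phi$.

*Step 3: A barrier.* For a large constant $C_0$, define

$$G=\frac n{\log n}\exp\Big[-(1-\nu)\min(\sigma,\sqrt{\log n})-(\nu+C_0\eta)\sigma\Big].$$

Stop when $\Phi<G$, when (6) fails, or at the time in (5). Let $\Delta$ be the relative change of $\Phi$ in one step before stopping.

For $\sigma\ge\sqrt{\log n}$, the rows that are not large contribute at most $\eta G$, so $E\Delta\ge-\frac2n(\nu+C\eta)$. Before that time, $E\Delta\ge-2/n$. Moreover,

$$\max_i\varphi(y_i)\le\ell Z^{2/3}\le\eta G,$$

because $Z\ge n^{2\nu\epsilon}$ and $G\ge Zn^{-6C_0\eta}$. Hence $|\Delta|\le C\eta$. Also $E|\Delta|\le C/n$, and it follows that

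$$E(1+\Delta)^{-1}\le1-E\Delta+C\eta/n.$$

For $C_0$ large enough, the stopped process $G/\Phi$ is therefore a supermartingale. It starts at $O(1/\log n)$, so whp $\Phi$ stays above $G$. At the time in (5),

$$Zn^{-6C_0\eta}\le\Phi\le\sum_i|y_i|^{p+1}\le\ell Z\,\|y\|_\infty.$$

For small $\eta$ this gives $\|y\|_\infty\ge n^{-\kappa\epsilon}$. ■

## IV. PROOF OF THE UPPER BOUND

In this section $m\ge n^4$ and $A$ is arbitrary. Fix $\epsilon\in(0,1)$ and put

$$T=n\log m+(\tfrac23+\epsilon)n\log n,\qquad T_0=\tfrac35n\log n,\qquad L=T-T_0.$$

Then $4n\log n\le L\le\ell n$, and $\beta=e^{-L/n}$ satisfies $\beta\le m^{-1}n^{-1/15}$. We show that $d(T)\to0$.

The first $T_0$ trades separate the rows. We compare the last $L$ trades with the free chain, and then average over the whole schedule.

### A. Columns of the free chain

Let $\mathcal X_k$ be the set of binary vectors of length $n$ with sum $n\gamma_k$. Densities, norms and inner products on $\mathcal X_k$ refer to its uniform measure. Put

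$$v_k=\frac n{n-1}\gamma_k(1-\gamma_k),\qquad V=\sum_kv_k.$$

For $x\perp\mathbf 1$, the function $\langle x,\cdot\rangle$ has mean zero and variance $v_k|x|^2$.

A free step acts on densities by the orthogonal projection $K_s$ that averages over the transposition of $i_s$ and $j_s$. We use the following decomposition [20]. The functions on $\mathcal X_k$ split into orthogonal subspaces $\mathcal H_d$, with $d\le n/2$, such that:

- $\mathcal H_d$ is the irreducible representation $(n-d,d)$ of the symmetric group, of dimension at most $\binom nd$.
- $\mathcal H_0$ consists of the constants, and $\mathcal H_1$ of the linear functions above.
- The average of $K_s$ over all pairs acts on $\mathcal H_d$ as $\rho_d=1-d(n-d+1)/[n(n-1)]$.

In particular, $E\|K_sg\|^2=\rho_d\|g\|^2$ on $\mathcal H_d$. By symmetry, the component in $\mathcal H_d$ of the density of a point mass has squared norm $\dim\mathcal H_d$.

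Write $g^{\ge j}$ for the component of $g$ in degrees $d\geq j$. For $\|g\|_1\le1$, $t\ge n\log n$ and $j=1,2$, we obtain

$$E\|K_t\cdots K_1g^{\ge j}\|^2\le\sum_{d\ge j}\binom nd\rho_d^t\le C\,(ne^{-t/n})^j.\tag{7}$$

For the last inequality, use $\rho_d^t\le e^{d-dt/n}$ when $d\le n/\log^3n$. For larger $d$, use $\binom nd\le(e\log^3n)^d$ and $\rho_d^t\le e^{-dt/2n}$.

Let $B=X_{T_0}$. Let $\mathcal S$ be the remaining schedule, renumbered $1,\dots,L$, and let $W$ be its matrix $W_{0,L}$ restricted to $\mathbf 1^\perp$. Run the free chain from $B$ along $\mathcal S$.

For column $k$, let $z_s$ be its state and $f_s$ its density. Let $q_s$ be the probability that its entries $i_s$ and $j_s$ differ. We usually omit the index $k$, and write $\operatorname{av}$ for the average over $k$. Put $\bar N_s=\sum_kq_s$.

The column's entry of $\xi_s$ is $\frac12\langle b_s,z_s\rangle$. Thus the signed measure $E[\xi_s;z_L=\cdot\,]$ has density

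$$\tfrac12\langle W_{s,L}b_s,\cdot\rangle+e_s,\qquad e_s=K_L\cdots K_{s+1}\big[\tfrac12\langle b_s,\cdot\rangle(f_s-1)\big].\tag{8}$$

The function in brackets changes sign under the transposition of $i_s$ and $j_s$. Hence it has mean zero, and its component in $\mathcal H_1$ is

$$\tfrac12\Big(\frac{q_s}{2v_k}-1\Big)\langle b_s,\cdot\rangle.\tag{9}$$

Define $\varepsilon_k^2=\|f_L-1\|^2+\sum_s\|e_s\|^2$ and $s_1=3.1\,n\log n$.

**Lemma IV.1.** Whp the pair $(B,\mathcal S)$ is *good*, meaning that:

(i) $\bar N_s\ge cm$ for all $s$;

(ii) $\|f_L-1\|_\infty\le n^{-1/4}$ for all $k$, and $\|W\|^2\le\ell n\beta$;

(iii) $\operatorname{av}\varepsilon_k^2\le\ell n^2\beta$, $\operatorname{av}\|f_L^{\ge2}\|^2\le\ell n^2\beta^2$, and $\operatorname{av}\|f_{s_1}-1\|^2\le\ell n^{-2.1}$;

(iv) the pairs used after step $s_1$ form a connected graph on the rows, of diameter at most $\log n$.

Note that (iii) implies $\operatorname{av}\varepsilon_k=o(1/L)$.

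*Proof.* (i) Apply Lemma II.4 to $\tilde A/\sqrt m$ with $p=4$. Since $2\alpha_4T_0/n=1.05\log n$, whp every row of the conditional mean of $\tilde X_{T_0}$, given the schedule, has norm $o(\sqrt m)$.

In the free chain started at $A$, distinct entries of a column have nonpositive covariance. Indeed, a step averages covariances with third rows and can only lower that of the selected pair. So all expected distances at time $T_0$ are at least $\sum_k2\gamma_k(1-\gamma_k)-o(m)$. Both parts of Lemma II.3(b) now give (i).

(ii) For every column and every starting state,

$$\|f_L-1\|_\infty\le\sum_{d\ge1}\binom nd\big\|K_L\cdots K_1|_{\mathcal H_d}\big\|,$$

with Frobenius norms that do not depend on $k$. The right side has expectation at most $\sum_{d\geq1}\binom nd^{3/2}\rho_d^{L/2}=O(n^{-1/2})$. Also $E\|W\|^2=(n-1)\rho^L$. Apply Markov's inequality.

(iii) For $s\ge n\log n$, (7) gives $E\|e_s\|^2\le C\rho^{L-s}ne^{-s/n}\le Cn\beta$. For smaller $s$, (9) and (7) give

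$$E\|e_s\|^2\le C\rho^{L-s}+C\,(ne^{-(L-s)/n})^2\le Cn\beta.$$

The remaining expectations are bounded directly by (7). Apply Markov's inequality again.

(iv) At least $0.9\,n\log n$ independent uniform pairs are used. Such a random graph is whp connected, with diameter $o(\log n)$ [21]. ■

### B. Comparison to the free chain

Call a Curveball path from $B$ along $\mathcal S$ *regular* if $|N_s-\bar N_s|\le\ell\sqrt{nm}$ for all $s$. Let $Q(Y)$ be the probability of a regular path ending at $Y$. By Lemma II.3(b), $Q$ has total mass $1-o(1)$.

**Proposition IV.2.** Let $(B,\mathcal S)$ and $(B',\mathcal S')$ be good, and put $h_k=\langle f_L,f_L'\rangle$ for column $k$. Then

$$|\Omega|\sum_YQ(Y)Q'(Y)\le(1+o(1))\prod_kh_k.$$

*Proof.* Relative to its probability in the free chain, a regular path has Curveball probability

$$\prod_s2^{N_s}\binom{N_s}{N_s/2}^{-1}=(1+o(1))\prod_s(\pi\bar N_s/2)^{1/2}.$$

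Here we used (i) and $L\ell\sqrt{n/m}=o(1)$. In such formulas $\pi$ is the usual constant.

Run two independent free chains, one for each good pair, and condition them to end at the same matrix. The conditioning event has probability $\prod_k(h_k/|\mathcal X_k|)$, and the columns remain independent. Let $P_0$ be the conditional probability that both chains keep their row sums at all times.

Let $D$ be the diagonal $2L\times2L$ matrix with entries $\bar N_s/4$ and $\bar N'_s/4$. Put $P_1=|\Omega|/\prod_k|\mathcal X_k|$. The left side of the proposition is at most

$$(1+o(1))\det(2\pi D)^{1/2}P_0P_1\prod_kh_k.$$

It is therefore enough to prove

$$P_0\le(1+o(1))\,n^{-1/2}(2\pi V)^{(n-1)/2}\det(2\pi D)^{-1/2},\tag{10}$$

$$P_1\le(1+o(1))\,n^{1/2}(2\pi V)^{-(n-1)/2}.\tag{11}$$

Both right sides exceed $e^{-\ell n}$, so terms of size $e^{-cn^{3/2}}$ are negligible.

*Step 1: Fourier inversion.* In one column, write $z_s-z_{s-1}=J_sb_s$ with $J_s\in\mathbb Z$. The row sums are kept exactly when $\sum_kJ_s=0$ for all $s$. For $\theta\in\mathbb R^L$,

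$$\theta\cdot\xi=\vartheta\cdot J+\text{constant},\qquad\vartheta_s=\theta_s+\tfrac12\sum_{s'>s}\langle b_s,b_{s'}\rangle\theta_{s'}.$$

Let $\mathcal L$ be the lattice of those $\theta$ for which $\vartheta\in2\pi\mathbb Z^L$. The change of variables is unitriangular, so $[-\pi,\pi)^L$ is a fundamental domain for $\mathcal L$.

For $\omega=(\theta,\theta')$, let $\phi_k(\omega)$ be the expectation of $\exp[i(\theta\cdot\xi+\theta'\cdot\xi')]$ for the conditioned column $k$. Fourier inversion gives

$$P_0\le(2\pi)^{-2L}\int_{\mathbb R^{2L}/(\mathcal L\times\mathcal L')}\prod_k|\phi_k(\omega)|\,d\omega.\tag{12}$$

Let $U$ be the $L\times n$ matrix with rows $(W_{s,L}b_s)^T$. By (2) and (ii), the eigenvalues of $U^TU$ on $\mathbf 1^\perp$ lie in $[1,2]$. For $\zeta\in\mathbb R^n$, the sum $(U\zeta)\cdot\xi$ equals $\langle\zeta,z_L\rangle$ up to a constant.

Since $z_L=z'_L$, each $|\phi_k|$ is invariant under adding $(U\zeta,-U'\zeta)$ to $\omega$. We call this a *shift*. It adds $\langle\zeta,b_s\rangle$ to $\vartheta_s$. Modulo the lattices, we may thus take $\zeta\in[0,2\pi)^{n-1}\times\{0\}$.

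*Step 2: Locating the mass of the integral.* Points with $\operatorname{av}(1-|\phi_k|)>n^{-5/2}$ contribute at most $e^{-n^{3/2}}$ to (12). Fix a small constant $r>0$. We claim that every other point is equivalent, under shifts and lattice translations, to one with $|\theta|,|\theta'|<r$.

By (iv), the pairs used after step $s_1$ contain a spanning tree of diameter at most $2\log n$. Choose one step for each tree edge, and shift so that $\vartheta_s=0$ at these steps.

For the unconditioned first chain, let $g_s$ be the density of the complex measure

$$E\Big[\exp\Big(i\sum_{s'\le s}\vartheta_{s'}J_{s'}\Big);\,z_s=\cdot\,\Big].$$

Define $g'_s$ likewise. Then $|g_s|\le f_s$, and $h_k|\phi_k|$ is the modulus of the mean of $g_Lg'_L$. By (ii), $f'_L\ge\frac12$ and $h_k=1+o(1)$. Hence

$$h_k|\phi_k|\le\langle|g_L|,f_L'\rangle\le h_k-\tfrac12(1-\|g_L\|_1),$$

so that $1-\|g_L\|_1\le4(1-|\phi_k|)$.

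Writing $z^{(s)}$ for $z$ with entries $i_s,j_s$ exchanged, we have

$$g_s(z)=\tfrac12\big[g_{s-1}(z)+e^{i\vartheta_s\langle b_s,z\rangle}g_{s-1}(z^{(s)})\big].$$

This map is an orthogonal projection. Therefore

$$\sum_{s>s_1}\|g_s-g_{s-1}\|^2=\|g_{s_1}\|^2-\|g_L\|^2\le\|f_{s_1}-1\|^2+8(1-|\phi_k|).$$

Call the right side $\lambda_k$. By (iii), $\operatorname{av}\lambda_k\le\ell n^{-2.1}$.

At a tree step, $g_s$ is invariant under the corresponding transposition, and $\|g_s-g_L\|^2\le L\lambda_k$. Every transposition is a product of at most $4\log n$ tree transpositions. So it moves $g_L$ by at most $\ell\sqrt{n\lambda_k}$. Since $1-\rho_d\ge1/(n-1)$ for $d\ge1$, we obtain

$$\operatorname{av}\|g_L^{\ge1}\|^2\le\ell n^2\operatorname{av}\lambda_k=o(1).$$

Thus, on average over $k$, the mean of $g_L$ has modulus $1-o(1)$. The mean of $g_L'$ has modulus at least $h_k|\phi_k|-2\|g_L^{\ge1}\|$. For the unconditioned chains, this says that

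$$\operatorname{av}|Ee^{i\theta\cdot\xi}|=1-o(1),\qquad\operatorname{av}|Ee^{i\theta'\cdot\xi'}|=1-o(1).\tag{13}$$

Translate $\theta$ into $[-\pi,\pi)^L$, and suppose that $|\theta|\ge r$. Let $s$ be the largest index with $\sum_{s'\ge s}\theta_{s'}^2\ge r^2$, and put

$$\psi=E\Big[\exp\Big(i\sum_{s'\ge s}\theta_{s'}\xi_{s'}\Big)\,\Big|\,z_{s-1}\Big].$$

Then $|Ee^{i\theta\cdot\xi}|\le E|\psi|$. The $\xi_s$ are bounded martingale differences. We use the elementary inequality

$$|Ee^{iY}|^2\le1-\operatorname{Var}Y+EY^4.\tag{14}$$

There are two cases.

- If $|\theta_s|\le2r$, then (14) and (i) give $\operatorname{av}E|\psi|^2\le1-cr^2+Cr^4$.
- If $|\theta_s|>2r$, the factor from the steps after $s$ has conditional mean within $r^2/8$ of one. When the selected entries differ, $|\psi|\le\cos(\theta_s/2)+r^2/8\le1-r^2/4$. By (i), this event has average probability at least $c$.

For small $r$, both cases contradict (13). The same argument applies to $\theta'$, which proves the claim.

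*Step 3: The Gaussian integral.* Let $\mathcal T=\{\omega:U'^T\theta'=0\}$, a subspace of codimension $n-1$. One more shift moves each point found in Step 2 into $\mathcal T$, with $|\omega|\le4r$.

Under the conditioned law, the first path has density $f_L'(z_L)/h_k=1+o(1)$ relative to its free law, and similarly for the second. So $Y_k=\theta\cdot\xi+\theta'\cdot\xi'$ satisfies $EY_k^4\le C|\omega|^4$. By Cauchy–Schwarz and (8),

$$E\,\theta\cdot\xi=O(\|f_L'-1\|\,|\theta|),\qquad E(\theta\cdot\xi)^2=\tfrac14\sum_sq_s\theta_s^2+O(\varepsilon_k'|\theta|^2),$$

$$E(\theta\cdot\xi)(\theta'\cdot\xi')=\tfrac14v_k\langle U^T\theta,U'^T\theta'\rangle+O\big((\varepsilon_k+\varepsilon_k')|\omega|^2\big).$$

The main term in the last line vanishes on $\mathcal T$. Summing over $k$ and using (14) and (i), we find on $\mathcal T$ that

$$\prod_k|\phi_k(\omega)|\le\exp\Big[-\tfrac12\,\omega^TD\omega\,\big(1-C|\omega|^2-o(1/L)\big)\Big].$$

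For small $r$, the range $n^{-3/2}\le|\omega|^2\le16r^2$ is negligible. On the remaining range the last factor is $1-o(1/L)$, which changes the Gaussian integral by a factor $1+o(1)$.

Parametrize the relevant points by $\zeta\in[0,2\pi)^{n-1}\times\{0\}$ and $\omega\in\mathcal T$. The component of a shift orthogonal to $\mathcal T$ is $(0,-U'\zeta)$. Projecting $\zeta$ onto $\mathbf 1^\perp$ scales volume by $n^{-1/2}$. So the Jacobian is at most $n^{-1/2}2^{(n-1)/2}$, and

$$P_0\le(1+o(1))\,n^{-1/2}(4\pi)^{(n-1)/2}(2\pi)^{-L}(\det D_{\mathcal T})^{-1/2},\tag{15}$$

where $D_{\mathcal T}$ is the compression of $D$ to $\mathcal T$.

Fischer's inequality gives $\det D\le\det D_{\mathcal T}\det D_{\mathcal T^\perp}$. The space $\mathcal T^\perp$ is the range of $U'$, and the projection onto it has diagonal entries at most $|W'_{s,L}b'_s|^2$. By (9),

$$|q'_s-2v_k|\,|W'_{s,L}b'_s|\le C\|e'_s\|.$$

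Together with (2), this yields

$$\big|\operatorname{tr}D_{\mathcal T^\perp}-(n-1)V/2\big|\le C\sum_{k,s}\|e'_s\|\,|W'_{s,L}b'_s|\le C\sqrt n\sum_k\varepsilon'_k=o(m).$$

By the inequality of arithmetic and geometric means, $\det D_{\mathcal T^\perp}\le(1+o(1))(V/2)^{n-1}$. Substituting in (15) proves (10).

*Step 4: The size of $\Omega$.* The number $P_1$ is the probability that independent uniform columns have the prescribed row sums. Let $\chi_k$ be their characteristic functions. Then

$$P_1\le(2\pi)^{1-n}\int_{[-\pi,\pi]^{n-1}\times\{0\}}\prod_k|\chi_k(\zeta)|\,d\zeta.$$

Averaging over the exchange of entries $i$ and $n$ shows that $|\chi_k|\le1-c\zeta_i^2$. Thus only the range $\|\zeta\|_\infty^2\le n^{-5/2}$ matters.

Let $\zeta^\perp$ be the projection of $\zeta$ onto $\mathbf 1^\perp$. Hoeffding's comparison of sampling with and without replacement [22] gives $E\langle\zeta^\perp,z\rangle^4\le C|\zeta^\perp|^4$. By (14), the integrand in this range is at most

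$$\exp\big[-\tfrac12V|\zeta^\perp|^2(1-Cn^{-3/2})\big].$$

Integration proves (11). ■

### C. Averaging over the schedule

*Proof of Theorem II.1.* By Theorem II.2, it remains to prove $d(T)\to0$.

Write $\hat A$ for $\tilde A$ with column $k$ divided by $\sqrt{v_k}$. Let $H_t$ be the result of applying the first $t$ averaging steps of the full schedule to $\hat A$. Let $\mathcal G$ be the event that $\|W\|^2\le w:=\ell n\beta$ and that

$$\Big(\sum_i|H_t(i)|^3\Big)^{2/3}\le R_t:=\ell\,n^{2/3}m\,e^{-t/n}\qquad\text{for all }t\le T,\tag{16}$$

where $H_t(i)$ is row $i$. This event depends only on the schedule, and it holds whp by Lemmas II.4 and IV.1. Note that $R_T\le\ell n^{-\epsilon}$.

Let $\mu(Y)$ be the probability that $X_T=Y$, that $\mathcal G$ holds, that $(B,\mathcal S)$ is good, and that the final path is regular. Then $\mu$ has mass $1-o(1)$. It suffices to show that

$$|\Omega|\sum_Y\mu(Y)^2\le1+o(1),\tag{17}$$

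since this implies $\mu/\pi\to1$ in $L^2(\pi)$.

Take two independent runs from $A$. A density on $\mathcal X_k$ with mean $\gamma_k\mathbf 1+x$ has component $\langle x,\cdot\rangle/v_k$ in $\mathcal H_1$. For good pairs, (iii) therefore gives

$$\prod_kh_k\le\exp\big(\langle W\hat B,W'\hat B'\rangle+\ell mn^2\beta^2\big).$$

The last term in the exponent is $o(1)$. By Proposition IV.2, the left side of (17) is at most

$$(1+o(1))\,E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\exp\langle W\hat B,W'\hat B'\rangle\big].\tag{18}$$

We first fix both schedules and average over the first $T_0$ trades. Write $W\hat B=H_T+W\Gamma$. By Lemma II.3(a), $Ee^{\langle M,\Gamma\rangle}\le e^{C\|M\|^2}$, and likewise for $\Gamma'$. Integrating out $\Gamma$ bounds the exponential in (18) by

$$\exp\big(\langle H_T,H_T'\rangle+\langle H_T,W'\Gamma'\rangle+Cw\|H_T'\|^2+Cw\|W'\Gamma'\|^2\big).$$

The last factor is a Gaussian average of exponentials of linear forms in $\Gamma'$. This representation gives $E\exp(Cw\|W'\Gamma'\|^2)\le\exp(C'mw^2)$. By Cauchy–Schwarz, the conditional expectation is at most

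$$\exp\big(\langle H_T,H_T'\rangle+Cw(\|H_T\|^2+\|H_T'\|^2)+Cmw^2\big).$$

By (16), $\|H_T\|^2\le n^{1/3}R_T$. Both error terms are therefore $o(1)$.

Finally, we reveal the two schedules alternately, one pair at a time. Each such step multiplies $\langle H,H'\rangle$ by $\rho$ in expectation. If $j$ pairs have been revealed, then

$$O_j=\rho^{2T-j}\langle H,H'\rangle$$

is a martingale. It starts at $O_0\le Cnm\rho^{2T}=o(1)$ and ends at $\langle H_T,H_T'\rangle$. Stop it when either run first violates (16).

A step on rows $a,b$ changes $\langle H,H'\rangle$ by

$$-\tfrac12\langle H(a)-H(b),\,H'(a)-H'(b)\rangle.$$

At time $t=\lfloor j/2\rfloor$ before stopping, this is at most $CR_t$ in modulus. Its second moment is at most

$$\frac Cn\sum_i\big(|H(i)|^4+|H'(i)|^4\big)\le\frac CnR_t^2.$$

Since $\rho^{2(T-t)}R_t\le R_T$, the stopped martingale has increments of size $o(1)$. Its conditional variances sum to at most $CTR_T^2/n=o(1)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we conclude that

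$$E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}e^{\langle H_T,H_T'\rangle}\big]\le1+o(1).$$

This proves (17). ■

## V. NO-TRADE SHUFFLES AND THE PERTURBATION SCORE

### A. Excluding no-trade shuffles

The good-shuffle algorithm [3] repeats the redistribution until the two selected rows change, whenever a change is possible. It also preserves $\pi$.

**Corollary V.1.** Theorems II.1 and II.2 hold, under the same assumptions, for the good-shuffle algorithm.

*Proof.* Call a trade *short* if $N_s<\log^2n$. Any other trade leaves its rows unchanged with probability at most $n^{-3}$. Up to an event of probability $o(1)$, we may therefore use ordinary trades at all steps that are not short.

The short trades contribute $\sum_sW_{s,t}b_s\xi_s$ to $X_t$, where each $\xi_s$ has at most $\log^2n$ nonzero entries. Lemma II.3(a) applies to the contribution of the other trades. The short trades have three effects:

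- They add at most $\ell n$ to the deviations in Lemma II.3(b).
- By (2), they add at most $\ell\sqrt{n/m}$ to each coordinate of $\tilde X_tu$ in Sec. III.
- By (2), their contribution to $B$ has norm at most $\ell\sqrt n$. It changes the exponent in (18) by at most $w\cdot\ell\sqrt n\cdot\sqrt{nm}\le\ell n^{-1/15}$.

All three are negligible. Regular paths from good pairs contain no short trades, so Proposition IV.2 is unaffected. ■

### B. The perturbation score

Let $S_t$ be the fraction of entries in which $X_t$ differs from $A$ in the original algorithm. By (3), $E\tilde X_t=\rho^t\tilde A$. Since $S_t$ is affine in $X_t$, every initial matrix gives the same curve,

$$ES_t=S_\infty(1-\rho^t),\qquad S_\infty=\frac2m\sum_k\gamma_k(1-\gamma_k).$$

The mean score is within one percent of its limit after $5n$ trades. It is within one part in $\sqrt{nm}$ after $\frac12n\log(nm)$ trades.

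However, $\alpha_p\le\min(1,p/4)$ implies $t_*\ge n\log m+\frac12n\log n$. Under (1), Theorem II.2 thus shows that $d(t)\to1$ at both of these times. For $m\ge n^4$, cutoff occurs only when the relative gap $1-ES_t/S_\infty$ has fallen to $m^{-1}n^{-2/3+o(1)}$.

## VI. CONCLUSION

For dense matrices with equal row sums and $n^4\le m\le n^{\log n}$, we proved that the Curveball algorithm has cutoff at $n\log m+\frac23n\log n$ trades. Excluding no-trade shuffles changes neither term. The second term comes from a few rows that remember the initial matrix unusually well.

The condition $m\ge n^4$ is needed only in our proof of the upper bound. We conjecture that cutoff occurs at $t_*$ throughout (1), and hence at $1.661\ldots n\log n$ for square matrices. Locating the cutoff for unequal row sums also remains open.

For margins satisfying (1), a plateau of the mean perturbation score does not certify uniform sampling. When a guarantee for every initial matrix is required, we recommend running more than $t_*$ trades. Up to $o(n\log n)$, this many are necessary throughout (1), and sufficient when $m\ge n^4$.

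---

[1] G. Strona, D. Nappo, F. Boccacci, S. Fattorini, and J. San-Miguel-Ayanz, A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals, Nat. Commun. **5**, 4114 (2014).

[2] N. D. Verhelst, An efficient MCMC algorithm to sample binary matrices with fixed marginals, Psychometrika **73**, 705 (2008).

[3] C. J. Carstens, Proof of uniform sampling of binary matrices with fixed row sums and column sums for the fast Curveball algorithm, Phys. Rev. E **91**, 042812 (2015).

[4] C. J. Carstens, A. Berger, and G. Strona, A unifying framework for fast randomization of ecological networks with fixed (node) degrees, arXiv:1609.05137.

[5] G. Strona and G. V. Clemente, Fast generation and analysis of random binary matrices with fixed marginals via bitpacking and GPU acceleration, arXiv:2612.27467.

[6] I. Miklós, P. L. Erdős, and L. Soukup, Towards random uniform sampling of bipartite graphs with given degree sequence, Electron. J. Combin. **20**(1), P16 (2013).

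[7] C. J. Carstens and P. Kleer, Speeding up switch Markov chains for sampling bipartite graphs with given degree sequence, in APPROX/RANDOM 2018, LIPIcs **116**, 36 (2018).

[8] W. Fu, Q. Qin, and G. Wang, Spectral gap for the binary fixed-margin swap chain, arXiv:2606.22636.

[9] P. Diaconis and M. Shahshahani, Generating a random permutation with random transpositions, Z. Wahrsch. Verw. Gebiete **57**, 159 (1981).

[10] D. Aldous and D. Lanoue, A lecture on the averaging process, Probab. Surv. **9**, 90 (2012).

[11] S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang, A phase transition for repeated averages, Ann. Probab. **50**, 1 (2022).

[12] E. Ben-Naim and P. L. Krapivsky, Multiscaling in inelastic collisions, Phys. Rev. E **61**, R5 (2000).

[13] A. Baldassarri, U. Marini Bettolo Marconi, and A. Puglisi, Influence of correlations on the velocity statistics of scalar granular gases, Europhys. Lett. **58**, 14 (2002).

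[14] M. Quattropani and F. Sau, Mixing of the averaging process and its discrete dual on finite-dimensional geometries, Ann. Appl. Probab. **33** (2023).

[15] I. Mironov, Mixing time of the random-pair Monte shuffle, arXiv:2611.03959.

[16] V. Jain and C. Mizgerd, Total variation cutoff for Kac's walk on the sphere, preprint (2026).

[17] E. R. Canfield and B. D. McKay, Asymptotic enumeration of dense 0-1 matrices with equal row sums and equal column sums, Electron. J. Combin. **12**, R29 (2005).

[18] G. Kuperberg, S. Lovett, and R. Peled, Probabilistic existence of regular combinatorial structures, Geom. Funct. Anal. **27**, 919 (2017).

[19] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer, New York, 2003).

[20] P. Diaconis and M. Shahshahani, Time to reach stationarity in the Bernoulli–Laplace diffusion model, SIAM J. Math. Anal. **18**, 208 (1987).

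[21] F. Chung and L. Lu, The diameter of sparse random graphs, Adv. Appl. Math. **26**, 257 (2001).

[22] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. **58**, 13 (1963).
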